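# The Noise Floor of Windowed Full-Matrix Adaptive Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The GGT optimizer makes full-matrix adaptive regularization affordable by storing only the last $r$ gradients. We ask what it costs to drop the oldest one. We determine, up to logarithmic factors, the worst-case gradient norm at which GGT stalls under noise of variance $\sigma^2$. The answer is a function of the dimension $d$, the window length, the attenuation, and the damping $\varepsilon\le\sigma$. For a flat window it is $\sigma\min\{1,d/r\}^{1/4}$. Thus a longer window gains essentially nothing while $r\le d$, and we exhibit a convex problem with bounded noise on which the loss diverges. If attenuation takes the oldest gradient sufficiently far below the damping, the answer is $\sigma r^{-1/4}$ in every dimension $d\ge2$.

## 1 Introduction

An adaptive optimizer computes its step and its preconditioner from the same random gradient. The step is therefore biased, and a small learning rate does not remove the bias. The usual remedy is a long memory, in which no single gradient matters much.

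For full-matrix methods, memory is the scarce resource. The GGT algorithm of Agarwal et al. [1] builds its preconditioner from a sliding window of $r\ll d$ gradients, attenuated by a factor $\beta$ per step. Its authors suggest taking $r$ of order $1/(1-\beta)$, and report that $\beta=1$ works about as well. Their convergence theorem concerns an idealization that periodically empties the buffer and adds a proximal term.

This leaves open whether a long *sliding* window controls the bias. The usual reasoning fails when $r\le d$, since every stored gradient may be the only one in its direction.

In this paper we answer the question with matching upper and lower bounds. First, we give a small example in which the newest and oldest gradients interact. Their interaction adds a sign term to the step, which is as large as the useful term however long the window is. GGT then moves uphill, with high-signal gradients and bounded noise.

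We then find the worst-case accuracy for all window lengths and attenuations. The dimension enters only through the gradient that is being dropped. Once that gradient is small enough, the dimension disappears, even though the preconditioner may be far from any population covariance. The required attenuation is $1-\beta\approx r^{-1}\log(\sigma\sqrt r/\varepsilon)$, and it costs no extra memory or computation.

### 1.1 Related work

Reddi, Kale and Kumar [2] showed that rare large gradients can make Adam diverge. Our general lower bound uses this device. Zhang et al. [3] showed that, on a fixed finite-sum problem, the neighborhood to which Adam converges shrinks as its memory grows. Xie, Mohamadi and Li [4] bound the limiting $\ell_1$ gradient norm of RMSProp by a quantity of order $(1-\beta_2)^{1/4}\sum_i\sigma_i$, where $\sum_i\sigma_i$ can be as large as $\sqrt d\,\sigma$. Koloskova, Hendrikx and Stich [5] found the exact floor of clipped SGD, which is of order $\sigma$ for small thresholds.

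Full-matrix AdaGrad [6] has recent non-convex analyses [7, 8], and [7] covers exponential averaging. These analyses use recursions that never delete a gradient, and the bounds of [7] involve dimension-dependent quantities. Sliding windows also appear in M-FAC and its compressed variants [9], while Sketchy [10] replaces the window by a sketch. We know of no earlier tight bound for a truncated full-matrix preconditioner, or of a dimension-free floor at small damping for an untruncated one.

We borrow three other tools: comparison with a predictable preconditioner [11], the log-determinant potential [12], and the dyadic factorization of prefix sums used in private counting [13].

## 2 GGT and its noise floor

An *instance* consists of a function $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and $f^*=\inf f>-\infty$, a starting point $x_1$, and a stochastic gradient oracle. Writing $\mathcal F_t$ for the history after $t$ calls, we require
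$$\mathbb E[g_t\mid\mathcal F_{t-1}]=\nabla f(x_t),\qquad \mathbb E\big[\|g_t-\nabla f(x_t)\|^2\mid\mathcal F_{t-1}\big]\le\sigma^2 .$$

Fix $r$, $\beta\in(0,1]$ and $\varepsilon>0$, and put $g_t=0$ for $t\le0$. GGT [1, Algorithm 1] is
$$G_t=[\,g_t\ \ \beta g_{t-1}\ \cdots\ \beta^{r-1}g_{t-r+1}],\qquad A_t=G_tG_t^\top,$$
$$M_t=(A_t^{1/2}+\varepsilon I)^{-1},\qquad u_t=M_tg_t,\qquad x_{t+1}=x_t-\eta_tu_t .$$
Its *noise floor* is the error that survives arbitrarily small constant step sizes:
$$\Phi=\sup_{\text{instances}}\ \limsup_{\eta\to0}\ \limsup_{T\to\infty}\ \frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|.$$

### 2.1 A formula for the step

Define a measure on $s>0$ by $d\nu=\frac2\pi\frac{s^2}{s^2+\varepsilon^2}\,ds$. Partial fractions give $\int(a+s^2)^{-1}d\nu=(\sqrt a+\varepsilon)^{-1}$ for $a\ge0$. Suppressing the dependence on $s$, put
$$B_t=A_t-g_tg_t^\top,\qquad R_t=(B_t+s^2I)^{-1},\qquad P_t=(A_t+s^2I)^{-1},\qquad q_t=g_t^\top R_tg_t .$$
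The Sherman–Morrison formula yields
$$u_t=\int P_tg_t\,d\nu=\int\frac{R_tg_t}{1+q_t}\,d\nu .\tag{1}$$
The matrix $R_t$ is known before $g_t$ is drawn.

## 3 A synthetic example: when does forgetting hurt?

**Proposition 3.1.** *There are absolute constants $r_0,c>0$ with the following property. Let $\beta=1$, $d\ge r\ge r_0$ and $\varepsilon\le c\sigma/\sqrt r$. For every $\eta_0>0$ there is a convex instance, with noise of norm at most $3\sigma$, on which the following holds with probability at least $1/2$. For every constant step size $\eta\le\eta_0$, we have $\|\nabla f(x_t)\|=\sigma/40$ for all $t$, and $f(x_t)\to\infty$.*

*Proof.* By scaling, take $\sigma=4$. Let $e,e_0,\dots,e_{r-2}$ be orthonormal, and set
$$g_t=h_te+\omega_t\,e_{t\bmod(r-1)} .$$
All variables are independent. The $\omega_t$ are uniform signs, and $h_t$ is $-1$ with probability $0.9$ and $10$ otherwise. The mean is $e/10$ and the variance is below $12$. By Lemma A.4, it suffices to show that $\mathbb E\langle e,u_t\rangle<0$ for $t\ge r$.

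Only the newest and oldest columns share a coordinate other than $e$. Thus $G_t^\top G_t=hh^\top+Q$, where $h=(h_t,\dots,h_{t-r+1})$ and $Q$ is the identity with $\omega=\omega_t\omega_{t-r+1}$ placed in its two off-diagonal corners. The corner block has eigenvalues $0$ and $2$. Put $h_\pm=h_t\pm\omega h_{t-r+1}$ and $S=\sum_{k=1}^{r-2}h_{t-k}^2\in[r-2,100r]$. Then
$$e^\top P_tg_t=\frac{[(Q+s^2I)^{-1}h]_1}{1+h^\top(Q+s^2I)^{-1}h}
=\frac{\dfrac{h_-}{2s^2}+\dfrac{h_+}{2(2+s^2)}}{1+\dfrac{h_-^2}{2s^2}+\dfrac{h_+^2}{2(2+s^2)}+\dfrac S{1+s^2}} .$$
Multiply by $\sqrt S$, integrate against $\nu$, and let $r\to\infty$ with $\varepsilon^2r\to0$.

- On $s\le1$, the $h_+$ term of the numerator contributes $O(S^{-1/2})$. In the $h_-$ term substitute $s=\tau/\sqrt S$. The integrand is dominated by $|h_-|/(h_-^2+\tau^2)$, and the limit is $\frac2\pi\int_0^\infty\frac{h_-\,d\tau}{h_-^2+2\tau^2}=\operatorname{sign}(h_-)/\sqrt2$.
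- On $s\ge1$, substitute $s=\tau\sqrt S$. The integrand is $O(1/(1+\tau^2))$, and the limit is $\frac2\pi\int_0^\infty\frac{h_t\,d\tau}{1+\tau^2}=h_t$.

Since $h_\pm$ take finitely many values, we have, uniformly over outcomes,
$$\sqrt S\,\langle e,u_t\rangle=h_t+\frac{\operatorname{sign}(h_-)}{\sqrt2}+o(1).$$
The sign has mean $0$ given $\omega=1$, and mean $0.19-0.81$ given $\omega=-1$. Also, $S$ is independent of $(h_t,h_-)$. Hence
$$\mathbb E\langle e,u_t\rangle=\mathbb E[S^{-1/2}]\,\big(0.1-0.31/\sqrt2+o(1)\big)<0.\qquad\square$$

The diagonal method with the same window produces only the term $h_t$, so it descends on this example.

## 4 A tight analysis of the floor

From now on assume $d\ge2$, $0<\varepsilon\le\sigma$ and $n\ge8$, where
$$n=\sum_{k=0}^{r-1}\beta^{2k},\qquad \theta=\beta^r,\qquad \Lambda=\log(n\sigma/\varepsilon).$$
Here $n$ is the effective window length, and $\theta$ is the weight a gradient has when it is dropped.

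### 4.1 The forgetting ratio

We define the *forgetting ratio* as
$$\rho=\frac1n+\min\Big\{1,\ \frac dn,\ \Big(\frac{\theta\sigma}{\varepsilon}\Big)^2\Big\}.$$
The first term is the cost of finite memory. The second is the cost of truncation.

### 4.2 Matching bounds

**Theorem 4.1.** *For absolute constants $c,C>0$,*
$$c\,\Lambda^{-9}\,\sigma\rho^{1/4}\ \le\ \Phi\ \le\ C\,\Lambda^{3}\,\sigma\rho^{1/4}.$$
*The lower bound holds already for convex objectives.*

The theorem follows from Theorems A.1 and A.3. Up to logarithmic factors, it gives:

| Attenuation | Noise floor |
|---|---|
| $\beta=1$, or $r=\Theta(1/(1-\beta))$ | $\sigma\min\{1,d/r\}^{1/4}$ |
| $\beta^r\ge\varepsilon/\sigma$ and $d\ge n$ | $\sigma$ |
| $\beta^r=\varepsilon/(\sigma\sqrt r)$ | $\sigma r^{-1/4}$, for every $d$ |

In the last row, $\rho\le2/n$ and $n\ge r/(4\log(\sigma\sqrt r/\varepsilon))$. Since $\rho\ge1/r$ always, that row is optimal for the given memory. Thus truncating after a constant number of attenuation time scales leaves a floor of order $\sigma$ in high dimension, while a logarithmic number removes the effect of truncation.

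## 5 Conclusion

In the worst case, the accuracy of GGT depends on how a gradient leaves the window. An abrupt exit makes a flat window of length $r\le d$ about as biased as clipped SGD. A sufficiently attenuated exit gives a floor that is independent of the dimension.

Our hard instances are tailored to the hyperparameters, and they contradict neither the experiments nor the restarted analysis of [1]. We have not optimized the logarithms or the iteration count, and we do not treat momentum.

## References

1. N. Agarwal, B. Bullins, X. Chen, E. Hazan, K. Singh, C. Zhang, Y. Zhang. Efficient full-matrix adaptive regularization. arXiv:1806.02958.
2. S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR 2018.
3. Y. Zhang, C. Chen, N. Shi, R. Sun, Z.-Q. Luo. Adam can converge without any modification on update rules. NeurIPS 2022.
4. S. Xie, M. A. Mohamadi, Z. Li. Adam exploits $\ell_\infty$-geometry of loss landscape via coordinate-wise adaptivity. arXiv:2410.08198.
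5. A. Koloskova, H. Hendrikx, S. Stich. Revisiting gradient clipping: stochastic bias and tight convergence guarantees. ICML 2023.
6. J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR 2011.
7. S. Xie, T. Wang, B. Wu, Z. Li. A tale of two geometries: adaptive optimizers and non-Euclidean descent. arXiv:2511.20584.
8. S. Gratton, Ph. L. Toint. A unified convergence theory for adaptive first-order methods in the nonconvex case. arXiv:2604.17423.
9. I.-V. Modoranu, A. Kalinov, E. Kurtic, E. Frantar, D. Alistarh. Error feedback can accurately compress preconditioners. arXiv:2306.06098.
10. V. Feinberg, X. Chen, Y. J. Sun, R. Anil, E. Hazan. Sketchy: memory-efficient adaptive regularization with frequent directions. arXiv:2302.03764.
11. R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. ICML 2019.
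12. E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
13. C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.

## A Full analysis of the noise floor

### A.1 Setting and elementary facts

Scaling $f$, the gradients and $\varepsilon$ together leaves the iterates unchanged. All proofs therefore take $\sigma=1$ and $\varepsilon\le1$. The letters $c,C$ denote positive absolute constants.

Since $M_tA_tM_t\preceq I$,
$$\|M_tG_t\|\le1,\qquad\|u_t\|\le1.\tag{2}$$

We have $1-\beta^2=(1-\theta^2)/n\le1/n$. Also $\theta^2\le n/r$, so
$$r\ge2n\quad\Longrightarrow\quad\beta^{2k}\le \exp(-k/(2n))\ \text{ for all }k\ge0.\tag{3}$$

Finally, for $a\ge0$,
$$\int\frac{d\nu}{s^2}=\frac1\varepsilon,\qquad\int\frac1s\min\Big\{1,\frac as\Big\}\,d\nu\le2\log\Big(1+\frac a\varepsilon\Big).\tag{4}$$
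For $a\le\varepsilon$, bound the second integral by $a/\varepsilon$. For $a\ge\varepsilon$, split it at $s=a$ to get $\frac2\pi\big(\frac12\log(1+a^2/\varepsilon^2)+1\big)$.

### A.2 Upper bound and proof

**Theorem A.1.** *Let $\varphi(a)=a^2/(a+2\sigma)$. On every instance, GGT with constant step size $\eta\le\sigma/(2Lnr)$ satisfies, for $T\ge r$,*
$$\frac1T\sum_{t=1}^T\mathbb E\,\varphi(\|\nabla f(x_t)\|)\le\frac{16\sqrt n\,(f(x_1)-f^*)}{\eta T}+C\Lambda^3\sigma\sqrt\rho .$$

The function $\varphi$ is convex, and $\varphi(a)\le X$ implies $a\le X+\sqrt{2\sigma X}$. So this gives the upper bound of Theorem 4.1. We deduce it from a lemma about blocks of $r$ steps.

**Lemma A.2.** *In this setting, with $\sigma=1$, fix $t_0\ge1$. Put $y=\nabla f(x_{t_0})$ and $\mathcal I=\{t_0+r,\dots,t_0+2r-1\}$. Then*
$$\frac{\sqrt n}{r}\sum_{t\in\mathcal I}\mathbb E[\langle y,u_t\rangle\mid\mathcal F_{t_0-1}]\ \ge\ \frac18\varphi(\|y\|)-C\Lambda^3\sqrt\rho .$$

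*Proof of Theorem A.1.* By (2) and the choice of $\eta$,
$$\|\nabla f(x_t)-y\|\le1/n\qquad(t_0\le t<t_0+2r).\tag{5}$$
Smoothness therefore gives $f(x_{t+1})\le f(x_t)-\eta\langle y,u_t\rangle+2\eta/n$ for $t\in\mathcal I$. Using the lemma and $\rho\ge1/n$,
$$\mathbb E[f(x_{t_0+r})-f(x_{t_0+2r})]\ge\frac{\eta r}{\sqrt n}\Big(\frac18\mathbb E\varphi(\|\nabla f(x_{t_0})\|)-C\Lambda^3\sqrt\rho\Big).$$
Sum over $t_0\le T$. The left side is at most $\sum_{t=r+1}^{2r}\mathbb E[f(x_t)-f^*]$. Since $\|\nabla f(x_1)\|^2\le2L(f(x_1)-f^*)$, each summand is at most
$$2(f(x_1)-f^*)+L(2r\eta)^2\le2(f(x_1)-f^*)+2r\eta/n.$$
Rearranging and using $T\ge r$ completes the proof. $\square$

*Proof of Lemma A.2.* All expectations are conditional on $\mathcal F_{t_0-1}$, and "avg" denotes the average over $t\in\mathcal I$. Put
$$\Gamma=\|y\|+2,\qquad z_t=g_t-y,\qquad Z_t=\max\{1,\|z_t\|\}.$$
By (5), given $\mathcal F_{t-1}$, the mean of $z_t$ has norm at most $1/n$, the mean of $Z_t^2$ is at most $3$, and the mean of $\|g_t\|^2$ is at most $\Gamma^2$.

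For each $s$, we track a potential and its decrease when $g_t$ enters the window:
$$F_t=y^\top R_ty,\qquad\delta_t=F_t-y^\top P_ty=\frac{(y^\top R_tg_t)^2}{1+q_t}.$$

**Step 1: the potential is small.** For any matrix $X$,
$$y^\top(XX^\top+s^2I)^{-1}y=\min_\alpha\ \big(\|\alpha\|^2+\|y-X\alpha\|^2/s^2\big).$$
Apply this to the columns $\beta^kg_{t-k}$, $1\le k<r$, with $\alpha_k=\beta^k/(n-1)$. Then $\|\alpha\|^2=1/(n-1)$. The vector $X\alpha-y$ is a convex combination of the $z_{t-k}$ with weights at most $1/(n-1)$. By (5) and orthogonality of martingale increments, its second moment given $\mathcal F_{t-r}$ is at most $2/(n-1)+2/n^2$. Hence
$$\mathbb E[F_t\mid\mathcal F_{t-r}]\le\bar F:=\min\Big\{\frac3n\Big(1+\frac1{s^2}\Big),\ \frac{\Gamma^2}{s^2}\Big\}.\tag{6}$$
Put $\Lambda_y=\Lambda+\log\Gamma$ and $W(s)=\min\{1,1/s\}\sqrt{n\bar F}$. By (4),
$$W(s)\le\frac3s\min\Big\{1,\frac{\Gamma\sqrt n}s\Big\},\qquad\int W\,d\nu\le6\Lambda_y.\tag{7}$$

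**Step 2: decreases of the potential control the bias.** For $s<1$, formula (1) gives $y^\top P_tg_t\ge-\sqrt{\delta_t}$. For $s\ge1$, use $|g_t^\top R_tz_t|\le\sqrt{q_t}\,\|z_t\|/s$ to obtain
$$y^\top P_tg_t=y^\top P_ty+y^\top R_tz_t-\frac{(y^\top R_tg_t)(g_t^\top R_tz_t)}{1+q_t}
\ \ge\ y^\top P_ty+y^\top R_tz_t-\frac{Z_t\sqrt{\delta_t}}s .$$
Since $R_t$ is predictable, $\mathbb E\,y^\top R_tz_t\ge-\sqrt{\bar F}/(ns)$.

Next, $\mathbb E\operatorname{tr}A_t\le n\Gamma^2$, and $d\nu\ge ds/\pi$ on $s\ge1$. Jensen's inequality gives
$$\int_{s\ge1}\mathbb E\,y^\top P_ty\,d\nu\ge\frac1\pi\int_1^\infty\frac{\|y\|^2\,ds}{n\Gamma^2+s^2}\ge\frac{\varphi(\|y\|)}{4\sqrt n}.$$
Integrating over all $s$, we conclude that
$$\sqrt n\ \operatorname{avg}\mathbb E\langle y,u_t\rangle\ge\tfrac14\varphi(\|y\|)-\mathcal E,\tag{8}$$
where
$$\mathcal E=\frac{6\Lambda_y}n+\sqrt n\int\min\{1,1/s\}\,\operatorname{avg}\mathbb E\big[Z_t\sqrt{\delta_t}\big]\,d\nu .$$

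**Step 3: the potential rises only through forgetting.** Let $g=g_{t-r+1}$ be the departing gradient, and put $\xi=\theta^2\|g\|^2/s^2$. From $\beta^2A_t=B_{t+1}+\theta^2gg^\top$ we get
$$\beta^2(A_t+s^2I)\preceq(1+\xi)(B_{t+1}+s^2I).$$
Inverting gives
$$F_{t+1}-y^\top P_ty\le F_{t+1}\big(1/n+\min\{1,\xi\}\big).$$
The variable $\xi$ is $\mathcal F_{t+1-r}$-measurable, so (6) applies to this product. Telescoping over $\mathcal I$ yields
$$\operatorname{avg}\mathbb E\,\delta_t\le\bar F\Big(\frac1r+\frac1n+\min\Big\{1,\frac{\theta^2\Gamma^2}{s^2}\Big\}\Big).$$
By Cauchy–Schwarz, (4), (7) and $r\ge n$,
$$\mathcal E\le C\Big(\frac{\Lambda_y}{\sqrt n}+\log\Big(1+\frac{\theta\Gamma}\varepsilon\Big)\Big).\tag{9}$$

**Step 4: a second bound, for small $d$.** Put $\ell_t=g_t^\top(A_t+\varepsilon^2I)^{-1}g_t$. Then
$$\delta_t\le F_t\,g_t^\top P_tg_t\le F_t\,\ell_t\,(1+\varepsilon/s)^2,$$
so $\mathbb E[Z_t\sqrt{\delta_t}]\le(1+\varepsilon/s)\sqrt{3\bar F\,\mathbb E\ell_t}$.

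Let $\tilde A_t=\beta^2\tilde A_{t-1}+g_tg_t^\top$, started from zero just before $\mathcal I$. Since $|\mathcal I|=r$, we have $\tilde A_t\preceq A_t$ on $\mathcal I$. For $X\succ0$,
$$g^\top(X+gg^\top)^{-1}g\le\log\det(X+gg^\top)-\log\det X.$$
Taking $X=\beta^2\tilde A_{t-1}+\varepsilon^2I$ gives
$$\ell_t\le\log\det(\tilde A_t+\varepsilon^2I)-\log\det(\tilde A_{t-1}+\varepsilon^2I)+d\log\beta^{-2}.$$
Therefore $\operatorname{avg}\mathbb E\ell_t\le\frac dr\log(1+n\Gamma^2/\varepsilon^2)+\frac{2d}n$. By (4) and (7),
$$\mathcal E\le C\Lambda_y^{3/2}\sqrt{d/n}.\tag{10}$$

**Step 5: combining the bounds.** If $\|y\|\le1$, then $\Gamma\le3$, and (9) and (10) give $\mathcal E\le C\Lambda^{3/2}\sqrt\rho$.

If $\|y\|>1$, then $\varphi(\|y\|)\ge\Gamma/9$. Use $\Lambda_y^{3/2}\le C\Lambda^{3/2}\sqrt\Gamma$ and $\log(1+\theta\Gamma/\varepsilon)\le\min\{\Lambda_y,\sqrt{\theta\Gamma/\varepsilon}\}$ in (9) and (10). This gives
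$$\mathcal E\le C\Lambda^{3/2}\rho^{1/4}\sqrt\Gamma\le\Gamma/72+C\Lambda^3\sqrt\rho .$$
In both cases the lemma follows from (8). $\square$

### A.3 Lower bound and proof

**Theorem A.3.** *For all $L,\eta_0>0$ there is a convex instance with independent additive noise on which the following holds with probability at least $1/2$. For every nonincreasing positive schedule with $\eta_1\le\eta_0$,*
$$\|\nabla f(x_t)\|\ge c\Lambda^{-9}\sigma\rho^{1/4}\quad\text{for all }t,$$
*and $f(x_t)\to\infty$ if $\sum_t\eta_t=\infty$.*

Consider independent, finitely supported vectors $g_t$ with common mean $m$ and variance at most $\sigma^2$, whose laws have a period $T_0\ge r$. Call the sequence *uphill* if $\sum_{t=T_0+1}^{2T_0}\mathbb E\langle m,u_t\rangle<0$. The theorem is immediate from two lemmas.

**Lemma A.4.** *Given an uphill sequence with mean $m$, there is a convex instance with noise $g_t-m$ satisfying the conclusion of Theorem A.3, with the gradient bound replaced by $\nabla f(x_t)=m$.*

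**Lemma A.5.** *There is an uphill sequence in $\mathbb R^d$ with $\|m\|\ge c\Lambda^{-9}\sigma\rho^{1/4}$.*

*Proof of Lemma A.4.* Let $Y_t=-\langle m,u_t\rangle$. After the first period, the sums of $Y_t$ over periods are bounded, identically distributed and 1-dependent, with positive mean. By the strong law, there are $a,Q>0$ such that, with probability at least $1/2$, $\sum_{t\le T}Y_t\ge aT-Q$ for all $T$. On this event, summation by parts gives
$$\sum_{t\le T}\eta_tY_t\ge a\sum_{t\le T}\eta_t-\eta_0Q .$$
Take $f(x)=\psi(\langle m,x\rangle)$, where $\psi'(z)$ is $1+Lz/\|m\|^2$ clipped to $[0,1]$. This function is convex, $L$-smooth and bounded below. Start at $\langle m,x_1\rangle=\eta_0Q$. By induction, $\nabla f(x_t)=m$ and $\langle m,x_{t+1}\rangle\ge a\sum_{i\le t}\eta_i$ for all $t$. $\square$

*Proof of Lemma A.5.* The construction first *loads* vectors $a_1,\dots,a_D$ into the window. Just before $a_j$ leaves, it *fires* small gradients along $-(v+a_j)$. The preconditioner suppresses their $a_j$ component and amplifies their $v$ component. Once $a_j$ has left, those gradients no longer reveal the direction $v$, so the trick can be repeated.

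Let $e,v$ be orthonormal. Put $\rho_0=\rho-1/n$ and $\lambda=C_0\Lambda$, where $C_0$ is a large absolute constant.

**Tree case: $\rho_0\ge8\lambda^{12}/n$.** Put $K=\lceil\lambda^{12}/\rho_0\rceil\le n/4$. Let $D$ be the largest power of two with $4KD\le r$, and put $\kappa=1+\log_2D$. Since $\theta^2\ge\varepsilon^2/n$, (3) gives $r\le4\Lambda n$. Consequently
$$\kappa\le\lambda,\qquad 2D+1\le d,\qquad\theta\sqrt K\ge\lambda^6\varepsilon .$$

Choose orthonormal vectors $e_J\perp e,v$, indexed by the $2D-1$ dyadic subintervals $J$ of $\{1,\dots,D\}$. Partition $\{1,\dots,j-1\}$ into a family $\mathcal D_j$ of at most $\kappa-1$ dyadic intervals, and set
$$a_j=\kappa^{-1/2}\sum_{J\ni j}e_J,\qquad w_j=v-\kappa^{1/2}\sum_{J\in\mathcal D_j}e_J .$$
Then $\|a_j\|=1$, $\|w_j\|\le\lambda$, $\langle w_j,v\rangle=1$, and
$$w_j\perp e,\qquad w_j\perp a_i\ \ (i\ge j),\qquad w_j\perp v+a_i\ \ (i<j).\tag{11}$$

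The schedule has period $2r$. Write $t_j=4K(j-1)$. The $K$ even times in $(t_j,t_j+2K]$ load $j$, and the $K$ even times in $(r+t_j-2K,\,r+t_j]$ fire $j$. When $j$ fires, the window contains all loads of $j$. It contains no load of $i<j$, no firing of $i>j$, and no load or firing from another period.

**Planar case: $\rho_0<8\lambda^{12}/n$.** Put $K=\lceil\lambda^6n\rceil$, $a_1=0$ and $w_1=v$. Every even time fires $j=1$, and there are no loads.

In both cases, at least a $1/16$ fraction of the times fire.

**The gradients.** Put
$$N=\max\{n,K\},\qquad p=\frac1{\lambda^8N},\qquad\gamma=\frac{\sqrt p}2,\qquad\zeta=\frac\varepsilon{4\sqrt K},\qquad b=\frac1{\lambda^2\sqrt K}.$$
Take independent uniform signs $\omega_t$, and independent Bernoulli variables $\chi_t$ and $\chi'_t$ with means $p$ and $1/(4K)$. For a number $\mu\in(0,1/4]$ chosen below, let
$$g_t=\mu e+\frac\gamma p\chi_tv+z_t,\qquad
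z_t=\begin{cases}\omega_te/2&t\text{ odd},\\ \omega_ta_j/2&t\text{ loads }j,\\ \zeta(4K\chi'_t-1)(v+a_j)&t\text{ fires }j,\\0&\text{otherwise.}\end{cases}$$
The mean is $m=\mu e+\gamma v$, and the variance is at most $3/4$. Fix $t>2r$, and drop the subscript $t$ from matrices.

**Step 1: the direction $e$ is damped.** Let
$$\mathcal A=\Big\{\chi_t=0,\ \sum_{k=1}^{r-1}\beta^{2k}\chi_{t-k}\le n/8\Big\}.$$
Markov's inequality gives $\Pr(\mathcal A^c)\le9p$. So $\mathcal A^c$ contributes at most $9p(\mu+\gamma)$ to $\mathbb E\langle m,u_t\rangle$.

The weights $\beta^{2k}$ of the odd times in $B$ sum to at least $n/2-1$. On $\mathcal A$, gradients equal to $(\mu\pm\frac12)e$ therefore carry weight at least $n/4$. Thus $B\succeq\frac n{64}ee^\top$, which implies
$$\|Me\|\le\frac8{\sqrt n},\qquad e^\top Re\le\frac1{n/64+s^2}.\tag{12}$$

**Step 2: times that do not fire make little progress.** For fixed $B$, regard (1) as a function $u(g)$. This function is odd, and $z_t$ is symmetric and independent of $B$ and $\mathcal A$. Hence $\mathbb E[\langle m,u(z_t)\rangle;\mathcal A]=0$.

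The map $x\mapsto x/(1+\|x\|^2)$ is 1-Lipschitz. Apply this with $x=R^{1/2}g$, and write $\|a\|_R=\sqrt{a^\top Ra}$. On $\mathcal A$, (4) and (12) give
$$|\langle m,u(\mu e+z_t)-u(z_t)\rangle|\le\mu\int\Big(\mu\|e\|_R+\frac\gamma s\Big)\|e\|_R\,d\nu\le\frac{16\mu}{\sqrt n}(\mu+\gamma\Lambda).\tag{13}$$

**Step 3: at a firing time, $v$ is amplified and $a_j$ is not.** Suppose that $t$ fires $j$, and let $\mathcal B=\mathcal A\cap\{\chi'_t=0\}$. We claim that
$$\mathbb E[v^\top Mv;\mathcal B]\ge\frac1{4\lambda^2\varepsilon},\qquad
\mathbb E[\|Ma_j\|;\mathcal B]\le\frac3{\lambda^6\varepsilon}+\frac{16\mu}{\sqrt n}.\tag{14}$$

If $w_j^\top Aw_j\le\varepsilon^2$, then $w_j^\top M^{-1}w_j\le\varepsilon\|w_j\|+\varepsilon\|w_j\|^2\le2\varepsilon\lambda^2$. Since $\langle w_j,v\rangle=1$, Cauchy–Schwarz then gives $v^\top Mv\ge1/(2\varepsilon\lambda^2)$. For the first claim it suffices to show that $w_j^\top Aw_j\le\varepsilon^2$ and $\mathcal B$ hold together with probability at least $1/2$.

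- In the tree case, require that $\chi$ vanish throughout the window and that $\chi'$ vanish on the current firings of $j$. This fails with probability at most $rp+1/4\le1/2$. When it holds, $\mathcal B$ holds, and (11) gives $w_j^\top Aw_j\le K\zeta^2\le\varepsilon^2$.
- In the planar case, require $\mathcal A$, require that $\chi$ and $\chi'$ vanish at all lags $k<\min\{K,r\}$, and require $\sum_{K\le k<r}\beta^{2k}\langle v,g_{t-k}\rangle^2\le\varepsilon^2/2$. By (3), this sum has mean at most $n\exp(-\lambda^6/2)$. The failure probability is at most $9p+Kp+\frac14+2\exp(2\Lambda-\lambda^6/2)\le\frac12$. Otherwise $v^\top Av\le K\zeta^2+\varepsilon^2/2\le\varepsilon^2$.

The second claim is trivial in the planar case. In the tree case, suppose that $\chi$ vanishes throughout the window. Then
$$a_j=\frac2K\sum_{i\text{ loads }j}\omega_i(g_i-\mu e),$$
where the sum is over the $K$ loads in the window. The part involving the $g_i$ equals $G\alpha$ for some $\|\alpha\|\le2/(\theta\sqrt K)$. By (2) and (12), $\|Ma_j\|\le2/(\lambda^6\varepsilon)+16\mu/\sqrt n$. The remaining event has probability at most $rp\le\lambda^{-7}$, and on it $\|Ma_j\|\le1/\varepsilon$. This proves (14).

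**Step 4: firing times move uphill.** Write $\langle m,u_t\rangle=\mu\,e^\top Mg_t+\gamma\,v^\top Mg_t$. By (12), the first term contributes at most $\frac{8\mu}{\sqrt n}(\mu+3\zeta)$ in expectation on $\mathcal A$. The second term is at most $\gamma$ when $\chi'_t=1$. On $\mathcal B$ we have $g_t=\mu e-\zeta(v+a_j)$, so
$$v^\top Mg_t\le\frac{8\mu}{\sqrt n}-\zeta\,v^\top Mv+\zeta\|Ma_j\| .$$
With (14), this gives
$$\mathbb E[\langle m,u_t\rangle;\mathcal A]\le-\frac{\gamma b}{32}+\frac\gamma{4K}+\frac{C\mu}{\sqrt n}(\mu+\gamma+\zeta).\tag{15}$$

**Step 5: choosing $\mu$.** We have $p\le1/K\le b/\lambda$ and $p\sqrt n\le2\gamma$. Average (13) and (15) over a period, and include the contribution of $\mathcal A^c$. For large $C_0$,
$$\frac1{2r}\sum_{t=2r+1}^{4r}\mathbb E\langle m,u_t\rangle\le\frac1{\sqrt n}\Big(-\frac{\mu_0^2}{1000}+C\mu(\mu+\gamma\Lambda+\zeta)\Big),\tag{16}$$
where
$$\mu_0^2=\sqrt n\,\gamma b=\frac{\sqrt n}{2\lambda^6\sqrt{NK}}\le1 .$$

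Both $\gamma\Lambda$ and $\zeta$ are $O(\mu_0)$. First, $(\gamma\Lambda)^2\le1/(4\lambda^6N)\le\mu_0^2$. In the tree case, $N=n$ and $K\ge\lambda^{12}$, so $\zeta\le\mu_0$. In the planar case, $N=K$, so
$$\zeta^2/\mu_0^2=\lambda^6\varepsilon^2/(8\sqrt n)\le\lambda^6\exp(-\Lambda/2),$$
which is bounded in terms of $C_0$ alone. Hence (16) is negative for $\mu=c\mu_0$, with $c$ a small absolute constant.

Finally, in the tree case $\mu_0\ge c\lambda^{-6}\rho_0^{1/4}$ and $\rho\le2\rho_0$. In the planar case $\mu_0\ge c\lambda^{-6}n^{-1/4}$ and $\rho\le9\lambda^{12}/n$. In both cases $\|m\|\ge\mu\ge c\Lambda^{-9}\rho^{1/4}$. $\square$

### A.4 What the examples require of the oracle

**The oracle need not know the time.** For a prescribed step size schedule, the noise law in both constructions can be made a function of the query point alone.

Multiply $g_t$ by $1\pm\tau_t$, with an independent uniform sign. This preserves the mean. For small $\tau_t$ it also preserves the variance bound, since both constructions leave slack. Every value $g$ of $g_t$ is nonzero. By (1), for a fixed history the function $\alpha\mapsto\langle g,u(\alpha g)\rangle$ is analytic and positive on $(0,\infty)$, and tends to zero as $\alpha\to0$. It therefore takes each value only finitely often near $\alpha=1$.

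The set $X_t$ of possible values of $x_1-\sum_{i<t}\eta_iu_i$ is finite. So we can choose $\tau_t$ inductively such that $X_{t+1}$ avoids $X_1\cup\dots\cup X_t$. By continuity, we can also ensure that the perturbations change $\sum_{t\le T}\langle m,u_t\rangle$ by at most $1$ for every $T$. The proof of Lemma A.4 then applies with $Q+1$ in place of $Q$, and the oracle reads $t$ from its query.

**The noise law must vary.** Suppose that $\beta=1$ and that the $g_t$ are i.i.d. with mean $m$. Let $\bar g$ be their average over a full window. Exchangeability gives $\mathbb E\langle m,u_t\rangle=\mathbb E\langle m,M_t\bar g\rangle$, and (2) gives $\|M_t\bar g\|\le r^{-1/2}$. Hence
$$\mathbb E\langle m,u_t\rangle\ge\mathbb E\frac{\|\bar g\|^2}{\varepsilon+\|G_t\|_F}-\frac\sigma r\ge\frac{\|m\|^2}{\varepsilon+\sqrt{r(\|m\|^2+\sigma^2)}}-\frac\sigma r .$$
This is positive once $\|m\|\ge C\sigma r^{-1/4}$. An uphill sequence with a larger mean must therefore have a noise law that changes along the trajectory.
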